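# Deep Gaussian ReLU networks start next to every labelling, up to scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A good initialisation is often pictured as one that lies close to the network we want to learn. Rigorous versions of this picture rely on very wide layers. We show that depth alone produces closeness of a much stronger kind. Consider a bias-free ReLU network with independent Gaussian weights and $n$ inputs in distinct directions. Let the width be a large constant times $\log n$ and the depth be $n^{3/2}\log^5 n$. With probability tending to one, every real labelling of the inputs can be reproduced exactly, up to a small positive factor, by a change of the weights whose total Euclidean norm is a vanishing fraction of the standard deviation of a single weight. If the change is measured layer by layer, depth $n\log^5 n$ suffices. In fixed input dimension, the same holds at polynomial depth for all ReLU networks of a given size and at most a tenth of the width, outside a set of inputs of small probability. These are existence results: we give no lower bound on the positive factor, and we do not claim that gradient descent finds the weights.

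## 1 Introduction

How far does a network have to move during training? Signal propagation theory selects the distribution of the initial weights by following signals through random layers (Poole et al., 2016; Schoenholz et al., 2017). Burkholz and Dubatovka (2018) replaced the mean field approximation of this theory by the exact transition from one layer to the next. To motivate the study of the initial ensemble, they point out that the trained network belongs to it. They also formulate an ideal: a random draw should lie near the target and should reach it quickly. We study the first half of this ideal.

The known answers need either great width or large changes. When the width is polynomial in the number of data points, the data can be fitted near the initialisation, in a region where the network is almost linear in its parameters (Allen-Zhu et al., 2019; Amari, 2020). Random networks can also be turned into a prescribed target by pruning (Malach et al., 2020; Burkholz, 2022), by pruning combined with a perturbation of all weights (Xiong et al., 2023), or by low rank updates (Zeng and Lee, 2024). None of these constructions keeps the total change below the size of one weight. Other works bound the probability of drawing a network that agrees with the target (Buzaglo et al., 2024; Madhow and Wang, 2026).

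Networks that are much deeper than wide look like the worst candidates for closeness, since they map almost all inputs to almost parallel signals (Jakub and Nica, 2024). We prove that bias-free Gaussian ReLU networks in this regime are nevertheless extremely close to all targets of a given complexity, provided that the output is required only up to a positive factor. The depth must be polynomially large in the width and the complexity, and at most exponential in the width. A single point near the initialisation serves all targets at once. It contains a copy of the target architecture whose weights are all zero and can be switched on freely.

## 2 Background and notation

A network with $L$ hidden layers of width $N$ maps an input $x=x^{(0)}\in\mathbb R^{N_0}$ to

$$x^{(l)}=\phi\big(W_l\,x^{(l-1)}\big)\quad (l=1,\dots,L),\qquad F_W(x)=W_{L+1}\,x^{(L)}\in\mathbb R,$$

where $\phi(h)=h_+=\max(h,0)$ acts on each component. A *ReLU network of width $w$ and depth $D$* is a function of the same form with at most $D$ hidden layers of at most $w$ neurons. Targets with biases are covered by a constant input coordinate and one more neuron per layer.

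The weights in layer $l$ are initialised with standard deviation $\sigma_l$. We measure changes in these units:

$$\operatorname{dist}_\infty(W,W')=\max_l\frac{\|W_l-W_l'\|_F}{\sigma_l},\qquad \operatorname{dist}_2(W,W')^2=\sum_{l=1}^{L+1}\frac{\|W_l-W_l'\|_F^2}{\sigma_l^2}.$$

Resampling one weight moves the network by about $1$ in either distance. Resampling all weights moves it by at least about $N\sqrt L$ in $\operatorname{dist}_2$.

Burkholz and Dubatovka (2018) show that a ReLU layer multiplies the squared signal norm by a scaled $\chi^2$ variable with a binomial number of degrees of freedom. The transition operator therefore has power functions as eigenfunctions, and its eigenvalues are sums of ratios of Gamma functions. We need the analogous facts for angles. Their multiplier is a ratio $A=\chi_{q-1}/\chi_q$ of independent variables. For $q\ge2$,

$$\mathbb E A=1,\qquad \mathbb E A^{1/2}=\frac{\Gamma(q/2-1/4)^2}{\Gamma(q/2-1/2)\,\Gamma(q/2)}\le e^{-1/(8q)}.\tag{1}$$

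The inequality follows from $(\log\Gamma)''(x)\ge 1/x$. The letters $c,C$ denote positive absolute constants.

## 3 Theoretical results

All network results are stated under the following assumptions. The proofs are given in the supplementary material.

**Assumptions 1.** The weights are independent centred Gaussians, with variance $\sigma_l^2>0$ in layer $l$, and there are no biases. The width and depth satisfy $N\ge C_0$ and $3\le L\le e^{c_0N}$, where $C_0$ is a sufficiently large and $c_0$ a sufficiently small absolute constant.

The critical choice $\sigma_l^2=2/N$ (He et al., 2015) is included. An exponential limit on the depth is natural, because each layer erases a given signal with probability $2^{-N}$.

For a complexity parameter $K\ge N^2$, put

$$\eta_K=\frac{C_0\,KN^2\log^2L}{L}.$$

We call weights $W^*$ **$K$-close** to the initialisation $W$ if

$$\operatorname{dist}_\infty(W,W^*)\le N^{-1/60}+\eta_K,\qquad \operatorname{dist}_2(W,W^*)\le N^{-1/60}+\sqrt{NK}\,\eta_K .$$

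A function $f$ is **adjacent to $W^*$ on a set $X$** if, for all sufficiently small $\kappa>0$, there are weights $W(\kappa)$ such that

$$F_{W(\kappa)}=\kappa f\ \text{ on }X,\qquad W(\kappa)\to W^*\ \text{ as }\kappa\to0 .$$

In particular, every neighbourhood of $W^*$ then contains a network with exactly the same sign as $f$ on $X$.

### 3.1 Finite data sets

**Theorem 1.** *Let $x_1,\dots,x_n$ be nonzero inputs of any dimension, none of which is a positive multiple of another. Let $K=n+N^2$, and suppose that Assumptions 1 hold and $\eta_K\le1$. With probability at least $1-C/N$, there are $K$-close weights $W^*$ to which every real function on $\{x_1,\dots,x_n\}$ is adjacent.*

No quantitative separation of the inputs is required. For $N=\lceil C\log n\rceil$ and $n\to\infty$, the theorem gives two regimes.

- At depth $L=\lceil n^{3/2}\log^5n\rceil$, the total distance $\operatorname{dist}_2$ to all labellings tends to zero.
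- At depth $L=\lceil n\log^5n\rceil$, the layerwise distance $\operatorname{dist}_\infty$ tends to zero.

The second depth is optimal up to logarithmic factors when the input dimension is bounded. Indeed, a locally Lipschitz map onto $\mathbb R^n$ needs at least $n$ parameters, however far they may move.

The effect is invisible to the linearised network. Our construction leaves the first quarter of the layers unchanged. In all later layers, the data points initially share one activation pattern (Lemma 6). The derivatives of the output with respect to these layers thus span at most $N$ dimensions on the data, although $n$ may be exponential in $N$.

### 3.2 Target functions

The same phenomenon holds for functions on a continuum of inputs.

**Theorem 2.** *Let $N_0=d$ and let $\mu$ be a probability measure on $\mathbb R^d\setminus\{0\}$. Let $K=ND+N^{3d+5}$, and suppose that Assumptions 1 hold and $\eta_K\le1$. With probability at least $1-C/N$, there are a set $\Omega$ with $\mu(\Omega)\ge1-1/L$ and $K$-close weights $W^*$ such that every ReLU network of width $N/10$ and depth $D$ is adjacent to $W^*$ on $\Omega$.*

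The term $N^{3d+5}$ pays for undoing the folding of the input space by the early layers. It disappears if the inputs already lie in a narrow cone. This corresponds to a first layer with Gaussian biases and much smaller weights.

**Theorem 3.** *Let $N_0=d+1$ with $d\le N/20$, and let $X=\{1\}\times[-\vartheta,\vartheta]^d$ with $0<\vartheta\le L^{-20}$. Let $K=ND+N^2$, and suppose that Assumptions 1 hold and $\eta_K\le1$. With probability at least $1-C/N$, there are $K$-close weights $W^*$ such that every ReLU network of width $N/10$ and depth $D$ is adjacent to $W^*$ on all of $X$.*

### 3.3 Erasing a signal direction

Once signals are almost parallel, their differences are propagated by a product of Gaussian matrices of varying sizes. The proofs rest on the fact that such a product is easy to steer.

**Theorem 4.** *Let $G_l\in\mathbb R^{q_l\times q_{l-1}}$, $l=1,\dots,m$, have independent standard Gaussian entries, with $1\le q_l\le N$ for $0\le l\le m$. Fix $s\in\mathbb R^{q_0}\setminus\{0\}$, $0<\eta\le1/2$ and $t\ge1$, and assume*

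$$m\ge CN^2t\,\eta^{-1}\log(1/\eta).$$

*With probability at least $1-Ne^{-t}$, one can change at most $N$ of the matrices, each by a rank one matrix of norm at most $\eta$, so that their product maps $s$ to zero.*

We wait for a layer in which the forward signal is almost orthogonal to a backpropagated vector, and make the two exactly orthogonal. This lowers the dimension available to the signal by one, and the step can be repeated. The idea of moving a vector to a slower direction by a small perturbation comes from the work of Mañé, Bochi (2002) and Bochi and Viana (2005) on Lyapunov exponents. For Gaussian matrices, the cost of a step obeys an exact affine recursion of the type studied by Kesten (1973). Together with (1), this gives polynomial waiting times.

Theorem 4 lets us delete a direction from the signal. Applied to the transposed matrices, it makes a neuron blind to all incoming signals. An arbitrarily small change of its weights then determines what this neuron computes. These two operations suffice to assemble the target network.

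## 4 Discussion

For deep bias-free ReLU networks, the hope that a random draw lies close to the target is fulfilled up to the scale of the output. It is fulfilled for meaningless labels as well as for structured ones, and in a regime where signal propagation is poor. Closeness in this sense therefore does not certify that an initialisation propagates signals well. Likewise, a small distance from the initialisation does not by itself make a network behave like its linearisation or prevent it from shattering a large data set.

The weights we construct rely on exact cancellations, and we expect them to be very sensitive to noise. We have not bounded the admissible factor $\kappa$ from below. The results do not conflict with lower bounds on training time such as that of Shamir (2019). The exponent $1/60$ is not optimised. It arises only in the last $N^{1/25}$ layers, where the output of one reference input is moved to zero.

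Three questions remain open. Is the depth $n^{3/2}$ necessary for the total distance? Is the exponential dependence on $d$ in Theorem 2 necessary? How much further away are solutions that tolerate noise?

## Supplementary material

By homogeneity, the variances affect only the factor $\kappa$. We take $\sigma_l=1$, except in the proof of Lemma 7. Whenever we make a generic small change, it can be drawn at random from a small ball, so all choices are measurable.

### A Products of Gaussian matrices

**Proof of Theorem 4.** We describe one round of the construction.

*Triangular form.* Put $a_m=e_1$ and $a_{l-1}=G_l^Ta_l/|G_l^Ta_l|$. Choose an orthogonal matrix $O_l$ with first column $a_l$, as a function of $a_l$. Then

$$O_l^TG_lO_{l-1}=\begin{pmatrix}\beta_l&0\\ g_l&G_l'\end{pmatrix}.$$

Given $G_{l+1},\dots,G_m$, the matrix $O_l^TG_l$ is standard Gaussian. Its first row has length $\beta_l$ and direction $a_{l-1}$. These two are independent of each other and of the other rows. Hence the triangular matrices are independent of each other and of $O_0$. Moreover, $\beta_l\sim\chi_{q_{l-1}}$, and $(g_l,G_l')$ is an independent standard Gaussian matrix.

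Write the forward vector in these coordinates as $x_l=(\xi_l,y_l)$, starting from $x_0=O_0^Ts$. Define

$$Y_l=\frac{|\xi_l|}{|x_{l-1}|}.$$

This is the norm of the rank one change $-\xi_le_1x_{l-1}^T/|x_{l-1}|^2$ of the $l$-th matrix, which replaces $x_l$ by $(0,y_l)$. In the original coordinates, $Y_l=|a_l^TG_lu|$ for a unit vector $u$ that depends only on earlier matrices. Since $a_l$ depends only on later ones, $Y_l$ has the law of $|g|$ with $g\sim\mathcal N(0,1)$.

*Waiting time.* We have $|y_l|=\zeta_l|x_{l-1}|$, where $\zeta_l\sim\chi_{q_l-1}$ is independent of $\beta_l$ and of the earlier layers. Also $\xi_{l+1}=\beta_{l+1}\xi_l$. Therefore

$$Y_{l+1}^{-2}=A_l^2\,Y_l^{-2}+\beta_{l+1}^{-2},\qquad A_l=\zeta_l/\beta_{l+1}.$$

The pairs $(\zeta_l,\beta_{l+1})$ are independent of each other and of $Y_1$. By (1), $\mathbb EA_l^{1/2}\le e^{-1/(8N)}$. This also holds for $q_l=1$, where $A_l=0$.

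Iterating $p$ times gives

$$Y_{l+p}^{-2}=(A_l\cdots A_{l+p-1})^2\,Y_l^{-2}+V_l,$$

where $V_l$ depends only on these $p$ pairs. Markov's inequality, applied to the fourth root of the first term, yields

$$\mathbb P(V_l\ge\eta^{-2})\ge\mathbb P\big(|g|\le\eta/\sqrt2\big)-\eta^{1/2}e^{-p/(8N)}\,\mathbb E|g|^{-1/2}\ge\eta/4$$

for $p=\lceil CN\log(1/\eta)\rceil$. The variables $V_1,V_{1+p},\dots$ are independent. Thus $T=\min\{l:Y_l\le\eta\}$ is at most $m_0=1+p\lceil4t/\eta\rceil$, except with probability $e^{-t}$.

*Iteration.* Make the rank one change at layer $T$. From then on the first coordinate is zero, and $y_T$ is propagated by $G'_{T+1},\dots,G'_m$. If $q_l=1$ for some $l\ge T$, the vector is annihilated. Otherwise, $T$ is a stopping time for the triangular matrices, so the later $G_l'$ are independent standard Gaussian matrices, independent of $y_T$. Their dimensions are $q_l-1$, and we repeat the round with them. At most $N$ rounds are needed, and $m\ge Nm_0$. ∎

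We must also make sure that no other information is lost.

**Lemma 5.** *Let $P$ be a product of matrices $G_l\in\mathbb R^{q_l\times q_{l-1}}$. Let $\mathcal U$ be a finite family of subspaces of $\mathbb R^{q_0}$ of dimension at most $\min_lq_l-1$. Suppose that either*

*(a) $Ps=0$ for a vector $s$ that lies in no $U\in\mathcal U$, or*

*(b) $\gamma^TP=0$ for a vector $\gamma$.*

*Then arbitrarily small changes of the factors preserve this equation and make $P$ injective on every $U\in\mathcal U$.*

**Proof.** In case (a), let $s_0=s$ and $s_l=G_ls_{l-1}$. We treat the layers in order and add only matrices that vanish on $s_{l-1}$. Suppose that the current image of $U$ has dimension $\dim U$ and meets $\mathbb Rs_{l-1}$ trivially. The added matrix can act arbitrarily on this image. The quotient $\mathbb R^{q_l}/\mathbb Rs_l$ has dimension at least $\dim U$. A generic choice therefore makes the induced map into this quotient injective, for all $U$ at once. This continues the induction.

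In case (b), let $\gamma_m=\gamma$ and $\gamma_{l-1}=G_l^T\gamma_l$, so that $\gamma_0=0$. Then $G_l$ maps $\gamma_{l-1}^\perp$ into $\gamma_l^\perp$. Add generic matrices with range in $\gamma_l^\perp$. They leave all $\gamma_l$ unchanged, and they give injectivity because $\dim\gamma_l^\perp\ge\dim U$. ∎

### B The reference signal

Fix a unit input $v_0$. Define

$$h_l=W_lv_{l-1},\qquad v_l=(h_l)_+/|(h_l)_+|,$$

with $v_l=e_1$ if $(h_l)_+=0$. The $h_l$ are independent standard Gaussian vectors. Conditionally on all of them, the restrictions of the $W_l$ to $v_{l-1}^\perp$ are independent and standard Gaussian.

Let $H_l$ be the span of the coordinates in which $h_l$ is positive, and let $D_l$ be the projection onto $H_l$. Decompose $H_l=\mathbb Rv_l\oplus E_l$ orthogonally. We call the component in $E_l$ the *transverse part*. With probability at least $1-C/N$, all hidden layers satisfy

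$$\tfrac N4\le\dim E_l\le\tfrac{3N}4,\qquad|(h_l)_+|\ge\tfrac12\sqrt N,\qquad\min_i|h_{l,i}|\ge L^{-3},\qquad\|W_l\|\le3\sqrt N.\tag{2}$$

For $l=1$, the last bound is asserted only if $N_0\le N$. Here and below we use that $\eta_K\le1$ implies $L\ge KN^2\ge N^4$.

The *frozen layer* $D_lW_l:H_{l-1}\to H_l$ sends $v_{l-1}$ to a positive multiple of $v_l$. It acts on transverse parts by a map $G_l:E_{l-1}\to E_l$. Given the $h_l$, these maps are independent standard Gaussian matrices. We use two consequences repeatedly.

- A change of $G_l$ is a change of $W_l$ of the same norm that leaves the reference signal unchanged.
- If a product of the $G_l$ is injective on the transverse parts of a subspace $U$, then the frozen layers are injective on the span of $U$ and the reference vector. For unchanged layers independent of $U$, this holds almost surely when $\dim U\le N/4$.

Set $\ell_0=\lceil C_1N\log L\rceil$ and $\ell_1=\lfloor L/4\rfloor$. Let $\Omega$ be the set of inputs whose signal $x^{(l)}$ is nonzero and has angle at most $e^{-c_1l/N}$ to $v_l$, for all $\ell_0-1\le l\le L$.

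**Lemma 6.** *For suitable absolute constants $c_1,C_1$, every fixed nonzero input lies in $\Omega$ with probability at least $1-L^{-3}$. On the event (2), the pre-activations of every input in $\Omega$ have the same strict signs as $h_l$ in all layers $l\ge\ell_0$.*

**Proof.** Consider one layer and two unit vectors at angle $0<\theta\le\pi/2$. Except with probability $e^{-cN}$, at least two neurons are active for both. On this event, let $\theta'$ be the angle between their images. Otherwise put $\theta'=0$.

On that event, the whole arc between the two vectors has a nonzero image. Hence $\theta'$ is at most the spherical length of the normalised image. At a fixed point of the arc with $q\ge2$ active neurons, the speed of the normalised image has the law of $\chi_{q-1}/\chi_q$. By (1) and Fubini's theorem,

$$\mathbb E_\theta\,\theta'\le\theta.\tag{3}$$

We gain a strict contraction by the Hammersley–Chapman–Robbins argument. Let $\tilde\theta=(1-N^{-1/2})\theta$ and $Z=1-\sqrt{\theta'/\theta}$. By (3) and Jensen's inequality, $\mathbb E_{\tilde\theta}Z\ge1/(2\sqrt N)$.

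The sums and differences of the two pre-activation vectors form $2N$ independent Gaussians. Passing from $\theta$ to $\tilde\theta$ multiplies each variance by a factor $1+u$ with $|u|\le C/\sqrt N$. Each coordinate contributes a factor $(1-u^2)^{-1/2}$ to the second moment of the likelihood ratio, so this moment is at most $C$. Cauchy–Schwarz gives $\mathbb E_\theta Z^2\ge c/N$. Since $2\sqrt{\theta'/\theta}=1+\theta'/\theta-Z^2$, we obtain

$$\mathbb E_\theta\sqrt{\theta'}\le e^{-c_1/N}\sqrt\theta.\tag{4}$$

After the first layer, signals are nonnegative, so their angles are at most $\pi/2$. Discard the exceptional events, which have total probability at most $Le^{-cN}$. By (4) and Markov's inequality, the angle at layer $l$ exceeds $e^{-c_1l/N}$ with probability at most $2e^{-c_1l/(2N)}$. Choose $C_1$ so that $e^{-c_1(\ell_0-1)/N}\le L^{-10}$, and sum over $l$. The claim about signs follows from the last two bounds in (2). ∎

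### C Cancelling the reference output

The next proof follows the perturbation analysis of Allen-Zhu et al. (2019).

**Lemma 7.** *Consider a network with $b=\lfloor N^{1/25}\rfloor$ hidden layers and a fixed unit input $v\in\mathbb R^N$. With probability at least $1-C/N$, a change with $\operatorname{dist}_2\le N^{-1/60}/2$ makes the output at $v$ zero. It can be chosen so that no hidden pre-activation at $v$ vanishes and every layer has at least two active neurons.*

**Proof.** Take all variances equal to $2/N$. Write $x_l$, $h_l$, $D_l$ and $F$ for the signals, pre-activations, activation patterns and output at $v$. For $1\le j<l\le b+1$, put

$$J_{l,j}=W_lD_{l-1}W_{l-1}\cdots D_{j+1}W_{j+1},\qquad g_j=D_jJ_{b+1,j}^T .$$

Let $k=\lfloor N^{3/4}\rfloor$ and $\delta=C\sqrt{k\log N/N}$. With probability at least $1-C/N$:

1. $|x_l|,|g_l|\in[1/2,2]$ and $|F|\le C\sqrt{\log N/N}$.
2. Each $h_l$ has at least $N/4$ positive entries, and at most $k/2$ entries of modulus below $cN^{-3/4}$.
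3. $\|J_{l,j}\|\le Cb$, and every submatrix of $J_{l,j}$ with at most $k$ rows and $k$ columns has norm at most $\delta$.

For the bounds on $g_j$ and $J_{l,j}$, we may treat the patterns as fair coins independent of the weights (Hanin and Nica, 2020). To see this, draw independent $\hat W_l$ and $D_l$. Put $W_l=\epsilon_l\hat W_l\epsilon_{l-1}$, with diagonal signs $\epsilon_l$ chosen to produce the pattern $D_l$. Unless the signal dies, this gives the correct law, and it changes $J_{l,j}$ only by signs of rows and columns.

By Bernstein's inequality, each factor $D_l\hat W_l$ preserves the squared norm of a fixed vector up to $1\pm1/(4b)$, except with probability $2e^{-cN/b^2}$. The same holds for the factors $D_l\hat W_{l+1}^T$ and for the forward signal. Gaussian and binomial tail bounds then give 1 and 2.

A net argument bounds $J_{l,j}$ by $C$ on each of $Cb^2$ coordinate blocks of size at most $cN/b^2$. Hence $\|J_{l,j}\|\le Cb$. For fixed unit vectors $u,u'$, the variable $\langle u',J_{l,j}u\rangle$ is conditionally Gaussian. Its variance is at most $C/N$ outside the exceptional event above. A union bound over a net of $e^{Ck\log N}$ sparse pairs completes 3, since $k\log N=o(N/b^2)$.

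For $|\tau|\le C_2b^{-1}\sqrt{\log N/N}$, define

$$\tilde x_0=v,\qquad \tilde h_l=W_l\tilde x_{l-1}+\tau g_l,\qquad \tilde x_l=(\tilde h_l)_+=D_l\tilde h_l+e_l .$$

The error $e_l$ is supported on the neurons that change sign. There it is bounded entrywise by the modulus of

$$u_l=\tilde h_l-h_l=\tau g_l+\sum_{j<l}J_{l,j}(\tau g_j+e_j).$$

We claim that $e_l$ has at most $k$ nonzero entries and $|e_l|\le C_3|\tau|b^2$. Suppose this holds for $j<l$. Then $|u_l|\le C|\tau|b^4$. By 2, the number of sign changes is at most

$$k/2+CN^{3/2}|u_l|^2\le k/2+CN^{0.74}\log N\le k.$$

By 3, $|e_l|\le C|\tau|b^2+b\delta\,C_3|\tau|b^2$, where $C$ does not depend on $C_3$. Since $b\delta\to0$, this proves the claim.

As $b^2\delta\to0$, the new output equals

$$F+\tau\sum_j|g_j|^2+\sum_jJ_{b+1,j}e_j=F+\tau\sum_j|g_j|^2+o(|\tau|b).$$

It is continuous in $\tau$ and changes sign if $C_2$ is large, so it has a zero. The corresponding weight changes are $\tau g_l\tilde x_{l-1}^T/|\tilde x_{l-1}|^2$. They have $\operatorname{dist}_2\le C\sqrt{\log N/b}\le N^{-1/60}/4$. An arbitrarily small further change makes all hidden pre-activations nonzero, and a correspondingly small change of the readout restores the zero output. ∎

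### D Planting a network

Define the cone

$$\mathcal K=\{\alpha v_{\ell_1}+y:\ y\in E_{\ell_1},\ |y|\le2e^{-c_1\ell_1/N}\alpha\}.$$

On the event (2), it contains the signal $x^{(\ell_1)}$ of every input in $\Omega$.

**Proposition 8.** *Let $K\ge N^2$, $\eta_K\le1$ and $r\le N/10$. Fix an architecture with input dimension $r+1$, with $Q\ge1$ hidden layers of width at most $N/10$, and with at most $100K$ hidden neurons. Let $\mathcal U$ be a finite family of subspaces of $H_{\ell_1}$ of dimension at most $r$ that depends only on the first $\ell_1$ layers.*

*With probability at least $1-C/N$, there are $K$-close weights $W^*$ and a linear map $\Pi:H_{\ell_1}\to\mathbb R^{r+1}$, injective on every $U\in\mathcal U$, with the following property. For every network $g$ with the given architecture and all small $\kappa>0$, there are weights $W(\kappa)\to W^*$ whose layers after $\ell_1$ map each $z\in\mathcal K$ to $\kappa g(\Pi z)$. The first $\ell_1$ layers are unchanged throughout.*

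**Proof.** Condition on the $h_l$. Divide the layers after $\ell_1$ into blocks of length $m=\lfloor c_2L/K\rfloor$, where $c_2=\min(1/500,c_1/40)$. Put $\eta=\eta_K/25$ and $t=3\log L$. For large $C_0$, Theorem 4 applies to any $\lfloor m/4\rfloor$ or more consecutive layers.

*Step 1: two operations.* Each operation uses one block. Its instructions may depend on the earlier blocks. It fails with probability at most $(N+1)L^{-3}$.

**Removal.** We are given a transverse vector $s$ and finitely many transverse subspaces of dimension at most $N/5$ that do not contain $s$. By Theorem 4 and Lemma 5(a), we can make the block annihilate $s$ and act injectively on these subspaces.

**Insertion.** We are given a transverse subspace $V$ of dimension at most $N/5$. Except with probability $L^{-3}$, the middle third of the block contains a layer $l$ and a neuron $i$ with $-\eta<h_{l,i}<0$. Subtract $h_{l,i}v_{l-1}^T$ from its weight row. Its reference pre-activation becomes zero. Its reference output was already zero, so the reference signal is unchanged.

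Let $\gamma^T$ be the restriction of this row to $E_{l-1}$. The neuron was inactive, so $\gamma$ is independent of all the $G_j$. Apply Theorem 4 to $\gamma$ and the transposes of the matrices of the block before layer $l$, in reverse order. Then apply Lemma 5(b). Under frozen propagation, the pre-activation of neuron $i$ is now zero for every signal entering the block, and $V$ is mapped injectively.

An output $o$ of neuron $i$ adds $o\,e$ to the transverse part at layer $l+1$, where $e$ is the projection of the $i$-th column of $W_{l+1}$ onto $E_{l+1}$. This is a fresh Gaussian vector. We call $e$, and its images under the later $G_j$, the *carrier* of the neuron. Almost surely it stays linearly independent of the image of $V$ until the end of the block.

*Step 2: the weights $W^*$.* We perform four stages in order.

(i) Let $V$ be the current image of $E_{\ell_1}$. As long as $\dim V>r$, choose a vector in $V$ outside the images of the transverse parts of all $U\in\mathcal U$. Remove it while preserving these images. This takes at most $3N/4$ blocks. The frozen layers now map $H_{\ell_1}$ into the span of the reference vector and $V$. Identify this span with a subspace of $\mathbb R^{r+1}$, and call the resulting map $\Pi$. It is injective on every $U\in\mathcal U$. Declare a basis of $V$ to be the carriers of generation $0$.

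(ii) For $q=1,\dots,Q$, insert one neuron for each neuron in layer $q$ of the architecture, preserving the span of all current carriers. The new carriers form generation $q$. Then remove the carriers of generation $q-1$ one at a time, preserving the span of the others. There are never more than $N/5$ carriers.

(iii) In the next layer $l'$, choose $e_{\rm out}\in E_{l'}$ linearly independent of the carriers. In the following blocks, remove generation $Q$ while preserving $e_{\rm out}$.

(iv) Apply Lemma 7 to the last $b$ hidden layers and the readout, with input $v_{L-b}$. In these layers, use the modified signal as the reference. The image of $e_{\rm out}$ at layer $L-b$ is almost surely nonzero. Each later transverse space has positive dimension. So a generic small change that vanishes on the reference signal ensures that the frozen layers map this image to an output $\psi\ne0$.

Stages (i) to (iii) use at most $201K$ blocks and end before layer $3L/4$. Apart from arbitrarily small changes, each block alters at most $N+1$ layers, each by at most $\eta$. Hence $W^*$ is $K$-close. The total failure probability is at most $C/N$.

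*Step 3: loading a target.* For now, let the inserted neurons apply $\phi$, and freeze all other neurons at their reference pattern. Fix $g$ and $\tau>0$.

While generation $1$ is being inserted, the signal is an injective linear image of $\Pi z$ and the outputs of the neurons inserted so far. Any prescribed linear function of $\Pi z$ can therefore be read off by a row vector $\rho^T$. Add $\tau\rho^T$ to the row of the inserted neuron. Its original pre-activation vanishes identically, so we can make its output $\tau$ times the corresponding activation of $g(\Pi z)$.

While generation $q\ge2$ is being inserted, the transverse part of the signal is $\sum_jo_je_j$. The sum runs over the current, linearly independent carriers $e_j$, and $o_j$ are the outputs of their neurons. Any linear function of the outputs of generation $q-1$ can thus be read off in the same way. By induction, generation $q$ outputs $\tau^q$ times the activations in layer $q$ of $g$.

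Finally, add a matrix $\tau e_{\rm out}\rho^T$ in layer $l'$ that writes $\operatorname{sign}(\psi)\,\tau^{Q+1}g(\Pi z)$ along $e_{\rm out}$. All other transverse components are removed afterwards, and the component along the reference signal contributes nothing to the output. The output is therefore $\kappa g(\Pi z)$ with $\kappa=|\psi|\tau^{Q+1}$. The vectors $\rho$ do not depend on $\tau$, so these weights tend to $W^*$ as $\tau\to0$.

*Step 4: the frozen patterns are the true ones.* First let $\tau=0$. The inserted neurons output zero, and the frozen signal has the form $\alpha_lv_l+y_l$ with $y_l\in E_l$. By (2) and $\|W_l^*\|\le4\sqrt N$, the ratio $|y_l|/\alpha_l$ grows by a factor of at most $16$ per layer as long as it is below $1/16$.

Generation $0$ is removed within the first $N$ blocks, and from then on $y_l=0$. Since $Nm\le c_2L/N$, every $z\in\mathcal K\setminus\{0\}$ satisfies

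$$|y_l|/\alpha_l\le16^{Nm}\cdot2e^{-c_1\ell_1/N}\le L^{-5}$$

throughout. By (2) and Lemma 7, every neuron that was not inserted has the strict sign of its reference pre-activation.

The frozen pre-activations are continuous in $(\tau,z)$, and the section $\alpha=1$ of $\mathcal K$ is compact. The signs therefore persist on this section for all small $\tau$. By homogeneity they persist on $\mathcal K$. The computation in Step 3 is thus that of the actual ReLU network. ∎

### E Proofs of Theorems 1 to 3

It remains to recover the input from $\Pi x^{(\ell_1)}$. We use narrow networks that compute minima, as in Hanin and Sellke (2017).

**Lemma 9.** *Let $P_1,\dots,P_R\subset\mathbb R^k$ be cones, each defined by at most $J$ inequalities $\langle a_{ij},y\rangle\le0$. Let $g$ be a function on their union that agrees with a linear function $g_i$ on each $P_i$. Then $g$ is the restriction of a ReLU network of width $2k+4$ and depth $R(J+2)$.*

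**Proof.** Put $p_i(y)=\sum_j\langle a_{ij},y\rangle_+$. We claim that $g=\min_i(g_i+\Lambda p_i)$ on the union for large $\Lambda$. It suffices to show that $g_{i'}-g_i\le\Lambda p_i$ on $P_{i'}$.

Split $P_{i'}$ into finitely generated cones on which $p_i$ is linear. A generator either has $p_i>0$, or lies in $P_i\cap P_{i'}$, where $g_i=g_{i'}$. There are finitely many generators, so a suitable $\Lambda$ exists.

The network stores $y$ in $2k$ neurons, the running minimum in two and a running sum in one. One further neuron evaluates the terms of $p_i$ and the identity $\min(u,u')=u-(u-u')_+$. Each index $i$ takes $J+2$ layers. ∎

Shallower networks can be padded with identity layers. The architecture required by Proposition 8 can therefore be fixed in advance in each proof below.

**Proof of Theorem 1.** Since $n\le L$, Lemma 6 puts all $x_i$ in $\Omega$, except with probability $L^{-2}$. Except with probability $nLe^{-cN}$, every $x_i$ activates at least two neurons in every layer.

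On this event, distinct directions almost surely stay distinct. Indeed, images with different supports are not proportional. On a common support of size at least two, the Gaussian images of linearly independent vectors are almost surely independent. Hence the signals $z_i=x_i^{(\ell_1)}$ span distinct rays.

Apply Proposition 8 with $r=2$, where $\mathcal U$ consists of the spans of the pairs $z_i,z_j$. The points $\Pi z_i$ span distinct rays in $\mathbb R^3$, and each ray is defined by five inequalities. Any labels extend linearly along these rays. By Lemma 9, they are realised by a network of width $10$ and depth $7n$. ∎

**Proof of Theorem 2.** Lemma 6 and Markov's inequality give $\mu(\Omega)\ge1-1/L$, except with probability $L^{-2}$. Put $M=N\ell_0$. For small $c_0$ we have $M\le N^3$. The bounds $N^{3d}\le L\le e^{c_0N}$ also give $6d+6\le N/10$.

*Counting regions.* Let $R_l$ be the number of strict sign patterns of the first $l$ layers that occur on $\mathbb R^d$. We bound its mean by the symmetry argument of Wendel (1962). Hanin and Rolnick (2019) give a related bound for networks with biases.

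Fix a pattern. Freezing the network at this pattern makes all $Nl$ pre-activations linear forms of the input. The pattern occurs exactly if some input gives these forms the prescribed signs. Negating the incoming and outgoing weights of one neuron negates its form and leaves the others unchanged. So the joint law of the forms is invariant under all sign changes.

At most $2(Nl)^{d-1}$ strict sign vectors are attained by $Nl$ linear forms on $\mathbb R^d$. The pattern therefore occurs with probability at most $2(Nl)^{d-1}2^{-Nl}$, and $\mathbb ER_l\le2(Nl)^{d-1}$. With probability at least $1-1/N$,

$$\sum_{l\le\ell_0}R_l\le2M^d .$$

*Injectivity.* Fix a subspace of dimension $e\le2d$. The rows of a Gaussian layer are almost surely in general position on it. The ReLU layer is then injective on the subspace if every nonzero vector in it activates at least $e$ neurons (compare Puthawala et al., 2022). If this condition fails, some strict pattern with fewer than $2e$ positive signs occurs on the subspace. By the preceding argument, this has probability at most $(N+1)^{6d}2^{1-N}$.

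Suppose that $x\mapsto x^{(l)}$ is injective and that the closures of the $R_l$ regions cover $\mathbb R^d$. Apply the last bound to the spans of the images of all pairs of regions. This makes $x\mapsto x^{(l+1)}$ injective. Almost surely no new pre-activation vanishes on a whole region, so the new closed regions cover $\mathbb R^d$ as well. The total failure probability up to layer $\ell_0$ is at most $CM^{2d}(N+1)^{6d}2^{-N}\le1/N$.

*Decoding.* Keep the closed regions that have the reference pattern in layer $\ell_0$. By Lemma 6 they cover $\Omega$. Their images lie in $H_{\ell_0}$. Let $B$ be the product of the frozen layers from $\ell_0+1$ to $\ell_1$. Almost surely, $B$ is injective on the span of any two of these images. On $\Omega$ we have $x^{(\ell_1)}=Bx^{(\ell_0)}$.

Apply Proposition 8 with $r=2d$ to the images of these spans under $B$. The map $x\mapsto\Pi Bx^{(\ell_0)}$ is injective on the union of the retained regions and linear on each of them. Its image consists of at most $2M^d$ cones in $\mathbb R^{2d+1}$, each defined by at most $M+4d+2$ inequalities.

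Apply Lemma 9 to the $d$ coordinates of the inverse map in turn, storing the results. This gives a network of width $6d+6$ with at most $N^{3d+5}$ neurons that returns $x$. Follow it by an arbitrary network of width $N/10$ and depth $D$. The combined architecture has at most $K$ neurons, and Proposition 8 gives the claim. ∎

**Proof of Theorem 3.** Take $v_0=(1,0,\dots,0)$. The set $X$ lies in the convex hull of the $2d$ points $(1,\pm d\vartheta e_a)$. Their angles to $v_0$ are at most $L^{-19}$. By (4), Markov's inequality and a union bound, their angles to $v_l$ are at most $L^{-5}e^{-c_1l/N}$ for all $l$, except with probability $C/N$.

By (2), these points have the reference pattern in every layer. So does their convex hull. Consequently, $x^{(\ell_1)}=Bx\in\mathcal K$ on $X$, where $B$ is now the product of the first $\ell_1$ frozen layers. This map is almost surely injective on $\mathbb R^{d+1}$.

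Apply Proposition 8 with $r=d+1$ and $\mathcal U=\{B\,\mathbb R^{d+1}\}$. A linear left inverse of $\Pi B$ can be absorbed into the first layer of any target network. ∎
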